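# A Short Proof of the Mistake Bound for the Perceptron on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster and Pontil bounded the mistakes of a kernel perceptron on a noisily labeled graph in terms of a cut size and the resistance diameter. We give a short, self-contained proof of their theorem with the same constants, covering weighted graphs, label noise, concept noise and unbalanced labelings. The original proof estimates the norm of a labeling in a reproducing kernel Hilbert space and then invokes a hinge loss bound. We show that the norm estimate can be dropped. Vertices and labelings are written as explicit triples whose inner products are found by substitution. A single application of the Cauchy–Schwarz inequality then gives the theorem.

## 1 Introduction

A learner is given a connected graph and is questioned about its vertices one at a time. On trial $t$ it receives a vertex $i_t$, guesses a label $\hat y_t\in\{-1,1\}$, and is then told the label $y_t$. One hopes for few mistakes when the labels are close to a labeling with a small cut.

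Three difficulties arise. A vertex may recur with contradictory labels (*label noise*). Flipping a few labels may greatly enlarge the cut (*concept noise*). Finally, one class may contain almost all the vertices (*label imbalance*). The main theorem of Herbster and Pontil [1, Theorem 4.2] shows that the perceptron tolerates all three when its kernel is the pseudoinverse of the Laplacian plus a constant matrix plus a multiple of the identity. Our purpose is to simplify the proof of that theorem.

### 1.1 Related work

The proof in [1] takes place in the Hilbert space defined by the inverse of the kernel, and it imports two results. Gentile's hinge loss bound [2, Theorem 8] controls the mistakes by the norm of a labeling. Aronszajn's theorem on sums of kernels [3, §I.6], applied twice, controls that norm.

The first import is already known to be avoidable. Wang et al. [4, §5.2] and Mohri and Rostamizadeh [5, §3.1] derive hinge loss bounds directly from the classical argument of Block [6] and Novikoff [7]. The norm estimate remains, however. Without the identity term the kernel has a simple inverse, a rank-one modification of the Laplacian, and later work uses it in this form [8, §2], [9, §2]. That case does not cover concept noise. The simplest earlier route to the full theorem that we know of is therefore [1] with [5] in place of [2].

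Our ingredients are classical. Inequality (10) below is the Block–Novikoff estimate, as in [5, Lemma 1]. Representing a sum of kernels by concatenated features is the construction behind Aronszajn's theorem. Freund and Schapire [10] used extra coordinates to absorb the errors of a comparator. The splitting of a labeling into a centered part, a mean and a perturbation appears, in two stages, in the proof of [1, Lemma 4.1]. Our contribution is to arrange these so that the Cauchy–Schwarz step already present in the perceptron analysis also does the work of the norm estimate.

### 1.2 Overview

Section 2 fixes the notation and the algorithm. Section 3 bounds the diagonal of the Laplacian pseudoinverse, and section 4 proves the theorem. In section 5 we compare the proof with the earlier route. Nothing beyond elementary linear algebra is assumed.

## 2 Preliminaries

### 2.1 The graph Laplacian

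Fix a connected undirected graph on the vertices $1,\dots,n$, with edge set $E$ and edge weights $A_{ij}>0$. Write $\mathbf e_p$ for the $p$-th standard basis vector and $\mathbf 1$ for the all-ones vector. The Laplacian is the symmetric matrix $\mathbf G$ with

$$\mathbf f^\top\mathbf G\mathbf f=\sum_{(i,j)\in E}A_{ij}(f_i-f_j)^2 .$$

It is positive semidefinite, and its null space consists of the constant vectors. The pseudoinverse $\mathbf G^+$ is obtained by inverting the nonzero eigenvalues. Hence $\mathbf G^+$ is symmetric positive semidefinite, and

$$\mathbf G^+\mathbf 1=\mathbf 0,\qquad \mathbf G\mathbf G^+=\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \mathbf G^+\mathbf G\mathbf G^+=\mathbf G^+ . \tag{1}$$

The *effective resistance* and the *resistance diameter* are

$$r_{\mathbf G}(p,q):=(\mathbf e_p-\mathbf e_q)^\top\mathbf G^+(\mathbf e_p-\mathbf e_q),\qquad R_{\mathbf G}:=\max_{p,q}r_{\mathbf G}(p,q).$$

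A labeling $\mathbf u\in\{-1,1\}^n$ has weighted *cut size* $\Phi_{\mathbf G}(\mathbf u):=\frac14\mathbf u^\top\mathbf G\mathbf u$ and *imbalance* $\beta_{\mathbf u}:=(\frac1n\mathbf 1^\top\mathbf u)^2$.

### 2.2 Online prediction with the perceptron

For $b>0$ and $c\ge0$, the kernel of [1] is

$$\mathbf K:=\mathbf G^++b\mathbf 1\mathbf 1^\top+c\mathbf I .$$

The perceptron starts from $\mathbf w_1=\mathbf 0$ and predicts $\hat y_t=\operatorname{sign}(\mathbf e_{i_t}^\top\mathbf w_t)$, with any convention for $\operatorname{sign}(0)$. After a mistake it adds $y_t\mathbf K\mathbf e_{i_t}$ to its weight vector, and otherwise it leaves the vector unchanged. (The column $\mathbf K\mathbf e_i$ is called $\mathbf v_i$ in [1, Theorem 4.2].) Thus, if $\mathcal M_A$ is the set of mistaken trials,

$$\sum_{s\in\mathcal M_A,\ s<t}y_sy_tK_{i_si_t}=y_t\,\mathbf e_{i_t}^\top\mathbf w_t\le0\qquad\text{for every }t\in\mathcal M_A. \tag{2}$$

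## 3 Interpretation of the diagonal of $\mathbf G^+$

The theorem needs one fact about resistances, which is the first inequality of [1, equation (9)].

**Lemma 3.1.** *Every vertex $p$ satisfies $G^+_{pp}\le R_{\mathbf G}$.*

*Proof.* Row $p$ of $\mathbf G^+$ sums to zero, so $G^+_{pq}\le0$ for some $q$. Since $G^+_{qq}\ge0$, we have $G^+_{pp}\le G^+_{pp}-2G^+_{pq}+G^+_{qq}=r_{\mathbf G}(p,q)$. $\square$

The next fact is not used in the proof of the theorem. It lets one replace $R_{\mathbf G}$ there by the geodesic diameter $D_{\mathbf G}$, where edge $(i,j)$ has length $1/A_{ij}$. Both the statement and the argument are standard.

**Proposition 3.1.** $R_{\mathbf G}\le D_{\mathbf G}$.

*Proof.* Let $r=r_{\mathbf G}(p,q)$ and $\mathbf f=\mathbf G^+(\mathbf e_p-\mathbf e_q)$, so that $r=f_p-f_q=\mathbf f^\top\mathbf G\mathbf f$ by (1). Telescoping along a shortest path $P$ from $p$ to $q$ and applying Cauchy–Schwarz gives

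$$r^2\le\Big(\sum_{(i,j)\in P}A_{ij}^{-1}\Big)\Big(\sum_{(i,j)\in P}A_{ij}(f_i-f_j)^2\Big)\le D_{\mathbf G}\,r.\qquad\square$$

## 4 Prediction on the graph

We now prove [1, Theorem 4.2]. When $c=0$, the term $4k/c$ below is read as $0$ if $k=0$. If $c=0<k$, the bound is infinite and there is nothing to prove.

**Theorem 4.1 (Herbster and Pontil).** *Run the perceptron with kernel $\mathbf K$ on any sequence $(i_1,y_1),\dots,(i_\ell,y_\ell)$ of vertices and labels in $\{-1,1\}$. Given any $\mathbf u,\mathbf u'\in\{-1,1\}^n$, put $k=|\{i:u_i\ne u_i'\}|$, $\mathcal M_{\mathbf u}=\{t:u_{i_t}\ne y_t\}$ and*

$$\mathcal Z=\Big(4\Phi_{\mathbf G}(\mathbf u')+\frac{\beta_{\mathbf u'}}b+\frac{4k}c\Big)\big(R_{\mathbf G}+b+c\big).$$

*Then*

$$|\mathcal M_A|\le2|\mathcal M_A\cap\mathcal M_{\mathbf u}|+\frac{\mathcal Z}2+\sqrt{2|\mathcal M_A\cap\mathcal M_{\mathbf u}|\,\mathcal Z+\frac{\mathcal Z^2}4}. \tag{3}$$

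*For $b=1$, $c=0$, $k=0$ and $\mathcal M_{\mathbf u}=\emptyset$, this reads*

$$|\mathcal M_A|\le(4\Phi_{\mathbf G}(\mathbf u)+\beta_{\mathbf u})(R_{\mathbf G}+1). \tag{4}$$

*Proof.* On $\mathbb R^n\times\mathbb R\times\mathbb R^n$, let $\langle\cdot,\cdot\rangle$ be the positive semidefinite bilinear form with block diagonal matrix $\operatorname{diag}(\mathbf G,\,b,\,c\mathbf I)$. With $\mu=\frac1n\mathbf 1^\top\mathbf u'$, define

$$\mathbf x_p=\big(\mathbf G^+\mathbf e_p,\ 1,\ \mathbf e_p\big),\qquad \mathbf z=\Big(\mathbf u',\ \frac\mu b,\ \frac{\mathbf u-\mathbf u'}c\Big), \tag{5}$$

where the last block of $\mathbf z$ is $\mathbf 0$ if $c=k=0$. Substituting and using (1),

$$\langle\mathbf x_p,\mathbf x_q\rangle=G^+_{pq}+b+c\,\mathbf e_p^\top\mathbf e_q=K_{pq}, \tag{6}$$

$$\langle\mathbf z,\mathbf x_p\rangle=(u'_p-\mu)+\mu+(u_p-u'_p)=u_p, \tag{7}$$

$$\langle\mathbf z,\mathbf z\rangle=4\Phi_{\mathbf G}(\mathbf u')+\beta_{\mathbf u'}/b+4k/c. \tag{8}$$

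Let $m=|\mathcal M_A|$, $h=|\mathcal M_A\cap\mathcal M_{\mathbf u}|$ and $\mathbf x=\sum_{t\in\mathcal M_A}y_t\mathbf x_{i_t}$. By (7),

$$\langle\mathbf z,\mathbf x\rangle=\sum_{t\in\mathcal M_A}y_tu_{i_t}=m-2h. \tag{9}$$

By (6), (2) and Lemma 3.1, in that order,

$$\langle\mathbf x,\mathbf x\rangle=\sum_{s,t\in\mathcal M_A}y_sy_tK_{i_si_t}\le\sum_{t\in\mathcal M_A}K_{i_ti_t}\le m(R_{\mathbf G}+b+c). \tag{10}$$

The Cauchy–Schwarz inequality holds for any positive semidefinite form, so (8)–(10) give $(m-2h)^2\le\mathcal Zm$. Equivalently, $(m-2h-\mathcal Z/2)^2\le2h\mathcal Z+\mathcal Z^2/4$, and taking square roots yields (3). $\square$

## 5 Discussion

The complete proof of Theorem 4.1 consists of Lemma 3.1 and the computation above. We first identify what has been removed from the earlier argument, and then check that the removal costs nothing.

### 5.1 Comparison with the Hilbert space proof

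| Task | In [1] | Here |
|---|---|---|
| Setting | Hilbert space with matrix $\mathbf K^{-1}$ and its reproducing property | The triples (5) |
| Imbalance and concept noise | Lemma 4.1, by two applications of Aronszajn's theorem | The substitutions (7) and (8) |
| Label noise | Theorem 2.1, from a hinge loss bound ([2], or later [5]) | The count (9), with (10) and Cauchy–Schwarz |
| Norm of a vertex | Equation (11) and the averaging identity in Theorem 3.2 | Lemma 3.1 |

The main saving is in the first two rows, and it persists when [5] replaces [2]. The earlier route has two stages. It bounds the mistakes in terms of $\mathbf u^\top\mathbf K^{-1}\mathbf u$, and then it bounds this quantity, which involves the inverse of a sum of three matrices. Even if the needed half of Aronszajn's theorem is proved directly, the second stage requires its own projection or Cauchy–Schwarz argument.

Our proof has no second stage. The perceptron's predictions depend only on the numbers $K_{pq}$, so it may be analyzed in any space where (6) holds, and the comparator need not lie in the span of the examples. We can therefore use the vector $\mathbf z$, whose squared length is exactly the first factor of $\mathcal Z$. The kernel is never inverted, and no minimization problem or hinge loss appears.

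For the version with the geodesic diameter, Proposition 3.1 also replaces the passage in [1, §3] through Rayleigh's monotonicity law and spanning trees.

### 5.2 Real-valued comparators

One might suspect that avoiding $\mathbf K^{-1}$ forfeits the sharper intermediate bound of [1], in which the first factor of $\mathcal Z$ is $\mathbf u^\top\mathbf K^{-1}\mathbf u$. It does not. Our proof applies unchanged to any $\mathbf u'\in\mathbb R^n$, provided that $4k$ is read as $\|\mathbf u-\mathbf u'\|^2$ and that $\Phi_{\mathbf G}$ and $\beta$ keep their defining formulas.

Since $b>0$, the matrix $\mathbf K$ is positive definite. Take $\mathbf a=\mathbf K^{-1}\mathbf u$ and

$$\mathbf u'=\mathbf u-c\mathbf a=\mathbf G^+\mathbf a+b(\mathbf 1^\top\mathbf a)\mathbf 1 .$$

Then $\mu=b\,\mathbf 1^\top\mathbf a$, and (1) gives

$$\langle\mathbf z,\mathbf z\rangle=\mathbf a^\top\mathbf G^+\mathbf a+b(\mathbf 1^\top\mathbf a)^2+c\|\mathbf a\|^2=\mathbf a^\top\mathbf K\mathbf a=\mathbf u^\top\mathbf K^{-1}\mathbf u .$$

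So the bound in terms of the Hilbert space norm follows from one particular choice of $\mathbf u'$ in the same proof.
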